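\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\dv}{\operatorname{div}}

\title{No Dimension-Free Black-Box Acceleration for Poisson Linear Inverse Problems with General Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether extrapolation, or any other device, can accelerate the minimization of $\KL(b,Ax)+g(x)$ over the nonnegative orthant, where $A$ is nonnegative and $g$ is convex. We prove that, in dimension polynomial in $N$, the worst-case error after $N$ rounds is $\Omega(\|b\|_1/N)$ for two classes of methods. The first consists of all deterministic methods that use $A$ through products with $A$ and $A^T$. The second consists of all randomized methods that use the likelihood through its derivatives, up to any fixed order, at nonnegative points. In both cases the method knows $g$ completely and has unlimited computing power. The hard regularizer is explicit and can be a subspace constraint, an $\ell_1$ analysis penalty or a convex quadratic. The unaccelerated EM algorithm matches the bound up to a factor $O(\log N)$. For the first class we also show that the Bregman proximal gradient rate is optimal, up to a logarithm, for regularized relative entropy regression with the entropy kernel.
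\end{abstract}

\section{Introduction}\label{Sec:1}
First-order methods based on Bregman distances were developed for problems whose smooth part has no globally Lipschitz gradient \cite{BBT,LFN}. The leading example of Bauschke, Bolte and Teboulle \cite{BBT}, and a standard test problem since then, is the Poisson linear inverse problem
\begin{equation}\label{P}\tag{PLIP}
\Psi^*:=\inf\{\Psi(x):=f(x)+g(x):\ x\in\R^d_+\},\qquad f(x):=\KL(b,Ax).
\end{equation}
Here $A\in\R_+^{m\times d}$, $b\in\R^m_+$ is the vector of counts, $g$ is a convex regularizer, and
$$\KL(b,y):=\sum_i\Big(b_i\log\frac{b_i}{y_i}+y_i-b_i\Big),\qquad 0\log 0:=0 .$$
If $h(x)=-\sum_j\log x_j$ and $L=\|b\|_1$, then $Lh-f$ is convex, so the Bregman Proximal Gradient algorithm (BPG) applies.

Much work has gone into making this method faster. Zhang, Barrio, Mart\'{\i}nez, Jiang and Cheng \cite{ZBMJC} proposed BPG with extrapolation (BPGe),
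\begin{equation*}
\left\{
\begin{aligned}
&y^k=x^k+\beta_k(x^k-x^{k-1}),\\
&x^{k+1}=\arg\min_x\big\{g(x)+\langle\nabla f(y^k),x\rangle+L\,D_h(x,y^k)\big\},
\end{aligned}\right.
\end{equation*}
where $D_h$ is the Bregman distance of $h$. They formulated (\ref{P}) with a general regularizer and observed large speed-ups in tests with $g=0$. The methods of \cite{HRX,YTT,Scieur} have $O(1/N^2)$ bounds after $N$ iterations, but their constants depend on parameters accepted during the run or on additional geometric quantities. A primal--dual method with an $O(1/N)$ rate is given in \cite{HHWS}.

The benchmark for a guarantee that is free of such quantities is the EM, or Richardson--Lucy, algorithm \cite{SV,CT}. Its regularized form has error at most $\|b\|_1\log d/N$, regardless of the conditioning of $A$ and the choice of $g$ (see Section~\ref{Sec:3}). The question behind the extrapolated schemes is whether $N$ can be replaced by $N^2$ in a bound of this kind.

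Two lower bounds are closest to this question. Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} showed that the rate $1/N$ is optimal for Bregman methods under relative smoothness, using a kernel constructed together with the objective. Aguirre and Ostrovskii \cite{AO} proved an $\Omega(1/N)$ bound for deterministic first-order methods on entropy-smooth functions, using a smoothed maximum of affine functions. Neither construction is a Poisson likelihood. Poisson likelihoods form a small class of analytic functions with a known structure, and a method might exploit that structure.

We show that, for general regularizers, two broad classes of methods cannot do so. In both, $g$ is known completely, so proximal steps with any kernel are free.
\begin{enumerate}[(i)]
\item Every deterministic method that makes $N$ rounds of products with $A$ and $A^T$ has error at least $\|b\|_1/(256(N+1))$ on some noiseless problem with $d=O(N^5)$ (Theorem~\ref{Thm:1}). This covers BPGe with any extrapolation rule, as well as primal--dual methods.
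\item Every randomized method that makes $N$ rounds of queries to $f,\nabla f,\dots,\nabla^pf$, at $Q$ nonnegative points per round, has error at least $\|b\|_1/(400(N+1))$ with probability at least $3/4$ on some problem of size polynomial in $p$, $Q$ and $N$ (Theorem~\ref{Thm:2}). This covers random starting points, and proximal Newton and tensor methods.
\end{enumerate}
Hence EM is optimal up to a logarithm in both classes. These are worst-case statements over $g$. They do not concern $g=0$ or total variation, and they do not exclude $O(1/N^2)$ bounds whose constants grow polynomially with $d$.

Our regularizer enforces conservation of a flow in a layered graph, and the likelihood charges the flow that leaves a hidden path. A stiff Poisson term makes this charge almost invisible for very small flows and linear for larger ones. The first property limits a method to one layer per round. The second prevents it from reducing the charge by leaving the path gradually. Theorem~\ref{Thm:1} uses the resisting oracle technique of \cite{NY,Nem92}; as in \cite{AO}, the adversary moves to a place where the queries have little mass. Theorem~\ref{Thm:2} uses a random hidden chain, as in \cite{WS}. Such chains usually hide information in regions where a term is constant, which is impossible for an analytic term. We hide it instead under random Poisson terms, by means of Markov's inequality for polynomials.

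Section~\ref{Sec:2} defines the two classes of methods and collects some tools. Section~\ref{Sec:3} gives the upper bound and Section~\ref{Sec:4} the lower bounds. Section~\ref{Sec:5} draws the consequences for Poisson problems and relative entropy regression.

\section{Preliminaries}\label{Sec:2}
We write $\one$ for the all-ones vector, $\one_S$ for the indicator vector of a set $S$, and $\|\cdot\|$ for the Euclidean norm. We normalize $A^T\one=\one$; for a matrix without zero columns this is a rescaling of the variables.

\subsection{Two Classes of Methods}
A method knows $m$, $d$, $\|b\|_1$ and the whole function $g$. It works in $N$ adaptive rounds, may perform any computation between them, and returns a point $\hat x\in\R^d_+$.

\begin{definition}
A \emph{product method} is deterministic and also knows $b$. In each round it chooses $(x,y)\in\R^d\times\R^m$ and receives $(Ax,A^Ty)$.
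\end{definition}

\begin{definition}
A \emph{derivative method of order $p$ and width $Q$} may be randomized, with Borel decision rules. In each round it chooses $Q$ points of $\R^d_+$. At each of them it receives $f,\nabla f,\dots,\nabla^pf$, or the message that $f=+\infty$.
\end{definition}

One evaluation of $(f,\nabla f)$ costs a product method two rounds.

\subsection{Auxiliary Results}
Put $\omega(z):=z-\log(1+z)$ and $\Hel(b,y):=\sum_i(\sqrt{b_i}-\sqrt{y_i})^2$. Taking tangent lines at $z=1$ and $z=3$, respectively, gives
\begin{equation}\label{Eq:tangent}
\omega(z)\ge\frac z2-\frac15,\qquad(\sqrt{1+z}-1)^2\ge\frac{z-1}{2}\qquad(z>-1).
\end{equation}
Also $\omega\ge0$, and $\log r\le2(\sqrt r-1)$ gives
\begin{equation}\label{Eq:hel}
\min\{\KL(b,y),\KL(y,b)\}\ge\Hel(b,y).
\end{equation}
We use two classical results.
\begin{enumerate}[(i)]
\item \textbf{Markov's inequality} \cite{BE}. If $P$ is a polynomial of degree at most $H$ and $I$ is a compact interval, then $\max_I|P'|\le 2H^2|I|^{-1}\max_I|P|$.
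\item \textbf{Auerbach's lemma} \cite{LT}, combined with the Hahn--Banach theorem. Every $r$-dimensional subspace of $\R^d$ has a basis $z_1,\dots,z_r$ with $\|z_i\|_1=1$ for which there are $\xi_1,\dots,\xi_r\in\R^d$ with $\|\xi_i\|_\infty\le1$ and $\langle\xi_i,z_j\rangle=\delta_{ij}$.
\end{enumerate}
The next lemma is a standard argument in lower bounds with Gaussian noise; compare \cite{SER}.

\begin{lemma}\label{Lem:gauss}
Let $Z$ be a standard Gaussian vector and $\epsilon\in\{0,1\}$. For $i=1,\dots,r$, a vector $w_i$ and a number $c_i$ are chosen as Borel functions of $Y_1,\dots,Y_{i-1}$, and then $Y_i=\langle w_i,Z\rangle+\epsilon c_i$ is observed. Suppose that, whatever the observations are,
\begin{equation}\label{Eq:rho}
\Big|\sum_i\gamma_ic_i\Big|\le\rho\,\Big\|\sum_i\gamma_iw_i\Big\|\qquad\text{for all }\gamma\in\R^r.
\end{equation}
Then the laws of $(Y_1,\dots,Y_r)$ for $\epsilon=0$ and $\epsilon=1$ are within $\rho/2$ in total variation.
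\end{lemma}
\begin{proof}
Apply the Gram--Schmidt process to the $w_i$, and perform the same operations on the $c_i$ and $Y_i$. This recodes the observations invertibly, does not depend on $\epsilon$, and preserves (\ref{Eq:rho}). We may thus assume that the nonzero $w_i$ are orthonormal.

If $w_i=0$, then $c_i=0$ by (\ref{Eq:rho}). Otherwise the conditional law of $Y_i$ given the past is $\mathcal N(\epsilon c_i,1)$. Taking $\gamma_i=c_i$ gives $\sum_ic_i^2\le\rho^2$. By the chain rule, the relative entropy of the two laws is at most $\rho^2/2$. Pinsker's inequality completes the proof.
\end{proof}

\section{The Regularized EM Algorithm}\label{Sec:3}
We first record the rate that is available without acceleration. The following assumption holds for all the problems constructed in Section~\ref{Sec:4}.

\begin{assumption}\label{Ass}
The function $g:\R^d_+\to[0,+\infty]$ is convex, lower semicontinuous, and finite at some strictly positive point. The rows of $A$ with $b_i>0$ are nonzero, and every column has a positive entry in one of these rows.
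\end{assumption}

\begin{tcolorbox}
\textbf{Algorithm 1: Regularized EM.}
\smallskip\hrule\smallskip
\textbf{Initialization:} $q^0=(\|b\|_1/d)\one$.\\
\textbf{General step:} for $k=1,\dots,N$, compute
$$x^k=\arg\min_{x\ge0}\Big\{g(x)+\sum_j\big(x_j-q_j^{k-1}\log x_j\big)\Big\},\qquad q^k_j=x^k_j\big(1-\nabla_jf(x^k)\big).$$
\textbf{Return:} $\bar x^N=(x^1+\dots+x^N)/N$.
\end{tcolorbox}

The proposition below follows from the alternating minimization argument of Csisz\'ar and Tusn\'ady \cite{CT}; see \cite{CL,MBM} for recent related analyses. We do not claim it as new, and include the proof for completeness.

\begin{proposition}\label{Prop:EM}
Under Assumption~\ref{Ass}, Algorithm~1 is well defined and
$$\Psi(\bar x^N)-\Psi^*\le\frac{\|b\|_1\log d}{N}.$$
\end{proposition}
\begin{proof}
Sums over $i$ are restricted to $b_i>0$. If $q^{k-1}>0$, the subproblem is proper, lower semicontinuous, coercive and strictly convex, and its solution is strictly positive. Then $q^k_j=x_j^k\sum_ib_iA_{ij}/(Ax^k)_i>0$ and $\sum_jq_j^k=\|b\|_1$.

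Fix $z$ with $\Psi(z)<\infty$. Put $\pi_{ij}=b_iA_{ij}z_j/(Az)_i$ and $q_j=\sum_i\pi_{ij}$, so that $\sum_jq_j=\|b\|_1$. Terms with $z_j=0$ vanish below. Let $G=g+\langle\one,\cdot\rangle$. The optimality condition for $x^k$ and the inequality $q-r\le q\log(q/r)$ give
$$G(x^k)-G(z)\le\sum_j\Big(q_j-\frac{q_j^{k-1}z_j}{x_j^k}\Big)\le\sum_jq_j\log\frac{q_jx_j^k}{q_j^{k-1}z_j}.$$
Jensen's inequality, applied for each $j$, gives
$$\sum_ib_i\log\frac{(Az)_i}{(Ax^k)_i}=\sum_j\sum_i\pi_{ij}\log\frac{(Az)_i}{(Ax^k)_i}\le\sum_jq_j\log\frac{z_jq_j^k}{q_jx_j^k}.$$
Adding, $\Psi(x^k)-\Psi(z)\le\sum_jq_j\log(q_j^k/q_j^{k-1})$. Sum over $k$, and use $q^N_j/q_j^0\le d$ and the convexity of $\Psi$.
\end{proof}

\section{Complexity Analysis}\label{Sec:4}
Throughout this section $N\ge1$ is the number of rounds, and
$$T:=N+1,\qquad\lambda:=48T.$$

\subsection{Flow Regularizers}
Let $V_1$ consist of a single vertex, and let $V_2,\dots,V_{T+1}$ be disjoint sets of $n$ vertices each. Layer $t$ consists of the arcs $E_t=V_t\times V_{t+1}$, for $1\le t\le T$. There is one variable for each arc, so $d=n+(T-1)n^2$.

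We write $x_t$ for the block of $x$ indexed by $E_t$ and $\mu_t(x)=\langle\one,x_t\rangle$ for its mass. For $v\in V_2\cup\dots\cup V_T$, let $(\dv x)_v$ be the flow out of $v$ minus the flow into $v$.

\begin{definition}
A \emph{flow regularizer} is a convex lower semicontinuous function $g:\R^d_+\to[0,+\infty]$ such that $g(x)=0$ if $\dv x=0$, and $g(x)\ge1$ if $\|\dv x\|_1\ge1/8$.
\end{definition}

Three examples are
\begin{equation}\label{Eq:examples}
\text{the indicator of }\{\dv x=0\},\qquad8\|\dv x\|_1,\qquad64\,Tn\,\|\dv x\|^2 .
\end{equation}
The equation $\dv x=0$ is a discrete continuity equation; constraints of this type occur in dynamic emission tomography \cite{SSW}. It is satisfied by the strictly positive \emph{uniform flow}, which equals $1/|E_t|$ on $E_t$.

For a path $u=(u_1,\dots,u_{T+1})$ with $u_t\in V_t$, let $x^u$ be the indicator vector of its arcs. Then $g(x^u)=0$. Given $x\ge0$, let $o_t(x)$ be the flow out of $u_t$, let $e_t(x)$ be the flow on the arc $(u_t,u_{t+1})$, and call $\ell_t:=o_t-e_t$ the \emph{leak} in layer $t$. A point that misses the last arc of the path must leak a constant amount in total.

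\begin{lemma}\label{Lem:leak}
Let $g$ be a flow regularizer and $x\ge0$. Suppose that $g(x)<1$, that $\mu_t\in[1/2,2]$ for all $t$, and that $e_T\le\mu_T/16$. Then $\sum_{t=1}^T\ell_t/\mu_t\ge1/8$.
\end{lemma}
\begin{proof}
We have $o_1=\mu_1$ and $o_{t+1}\ge e_t-|(\dv x)_{u_{t+1}}|$ for $t<T$. Hence
$$\sum_{t=1}^T\ell_t=o_1-e_T+\sum_{t<T}(o_{t+1}-e_t)\ge\mu_1-e_T-\|\dv x\|_1\ge\frac12-\frac18-\frac18 .$$
Now use $\ell_t\ge0$ and $\mu_t\le2$.
\end{proof}

\subsection{Lower Bound for Product Methods}
In this subsection
$$n=\lambda T,\qquad m_0=2T(\lambda+1),\qquad m=Tm_0,\qquad b=\one/m_0 .$$
Thus $\|b\|_1=T$, $d=O(N^5)$ and $m=O(N^3)$. The matrix $A$ will be block diagonal, with blocks
\begin{equation}\label{Eq:block}
A_t=\frac1{m_0}\Big(\one\one^T+\frac12\,a_t\nu_t^T\Big)\in\R^{m_0\times E_t}.
\end{equation}
The next two lemmas provide vectors $\nu_t$ and $a_t$ that are orthogonal to earlier queries and keep $A_t$ nonnegative.

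For an arc $(v,w)$, let $B(v,w)$ be the set of the other arcs out of $v$. Call $v\in V_t$ \emph{light} for a subspace $\mathcal X\subset\R^{E_t}$ if, for every $w\in V_{t+1}$, there is $\nu\in\R^{E_t}$ with
\begin{equation}\label{Eq:nu}
\nu\perp\mathcal X,\qquad\nu_{(v,w)}=0,\qquad\|\nu-\one_{B(v,w)}\|_\infty\le1/\lambda .
\end{equation}
Every vertex is light for $\mathcal X=\{0\}$.

\begin{lemma}\label{Lem:light}
If $2\le t\le T$ and $\dim\mathcal X\le T$, then some $v\in V_t$ is light for $\mathcal X$.
\end{lemma}
\begin{proof}
Take $z_i,\xi_i$ from Auerbach's lemma for $\mathcal X$, and put $\Pi c=\sum_i\langle c,z_i\rangle\xi_i$. Then $c-\Pi c\perp\mathcal X$ for every $c$. The vector $\sum_i|z_i|$ has mass at most $T$, so for some $v$ its mass on the arcs out of $v$ is at most $T/n=1/\lambda$. Therefore $\|\Pi c\|_\infty\le1/\lambda$ whenever $c$ is supported on these arcs and $\|c\|_\infty\le1$.

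Given $w$, let $c_\alpha=\one_{B(v,w)}+\alpha\one_{\{(v,w)\}}$. The continuous map $\alpha\mapsto(\Pi c_\alpha)_{(v,w)}$ sends $[-1,1]$ into itself, so it has a fixed point $\alpha$. Then $\nu=c_\alpha-\Pi c_\alpha$ satisfies (\ref{Eq:nu}).
\end{proof}

\begin{lemma}\label{Lem:rows}
For every subspace $\mathcal Y\subset\R^{m_0}$ with $\one\in\mathcal Y$ and $\dim\mathcal Y\le T$, there is $a\in[-1,\lambda]^{m_0}$ with $a\perp\mathcal Y$ and with at least $T$ entries equal to $\lambda$.
\end{lemma}
\begin{proof}
Let $a$ be a vertex of the nonempty polytope $[-1,\lambda]^{m_0}\cap\mathcal Y^\perp$. At most $T$ of its entries lie in $(-1,\lambda)$. If $r$ entries equal $\lambda$, then $m_0=\sum_i(a_i+1)\le(r+T)(\lambda+1)$. Hence $r\ge T$.
\end{proof}

\begin{theorem}\label{Thm:1}
Let $n$, $m$ and $b$ be as above, and let $g$ be any flow regularizer. For every product method with $N$ rounds there are a matrix $A\in\R_+^{m\times d}$ with $A^T\one=\one$ and a path $u$ such that $Ax^u=b$ and the output satisfies
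\begin{equation}\label{Eq:thm1}
\Hel(b,A\hat x)+g(\hat x)\ge\frac1{256}.
\end{equation}
In particular, $\Psi^*=0$ and
$$\Psi(\hat x)-\Psi^*\ge\frac{\|b\|_1}{256\,(N+1)} .$$
\end{theorem}
\begin{proof}
Let $(x^q,y^q)$ be the query of round $q$, with blocks $x^q_t$ and $y^q_t$. Put
$$\mathcal X_t=\operatorname{span}\{x_t^q:q<t\},\qquad\mathcal Y_t=\operatorname{span}\big(\{\one\}\cup\{y_t^q:q<t\}\big).$$
If $u_t$ is light for $\mathcal X_t$ and $u_{t+1}$ has been chosen, we \emph{fix} $A_t$ as follows. We take $\nu_t$ from (\ref{Eq:nu}) for $\mathcal X_t$ and the arc $(u_t,u_{t+1})$, take $a_t$ from Lemma~\ref{Lem:rows} for $\mathcal Y_t$, and use (\ref{Eq:block}).

\smallskip\noindent\emph{The adversary.} Before round $q$, the vertices $u_1,\dots,u_q$ and the blocks $A_1,\dots,A_{q-1}$ are fixed, and $u_q$ is light for $\mathcal X_q$. This holds for $q=1$. On receiving query $q$, choose $u_{q+1}$ light for $\mathcal X_{q+1}$ by Lemma~\ref{Lem:light}, and fix $A_q$. Answer using $A_1,\dots,A_q$, with $\one\one^T/m_0$ in place of each later block.

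After round $N$ the method returns $\hat x$. Choose $u_{T+1}$ so that $e_T(\hat x)\le\mu_T(\hat x)/n$, and fix $A_T$.

Since $\nu_t\perp\mathcal X_t$ and $a_t\perp\mathcal Y_t$, the block $A_t$ acts as $\one\one^T/m_0$ on the queries of all rounds $q<t$, from both sides. So every answer is correct for the final matrix $A$. The entries of $a_t\nu_t^T$ are at least $-1-1/\lambda$, so $A_t$ is positive. Its column sums are $1$ because $a_t\perp\one$. Finally, $Ax^u=b$ because $\nu_t$ vanishes at $(u_t,u_{t+1})$.

\smallskip\noindent\emph{The error.} Evaluate $\mu_t$ and $\ell_t$ at $\hat x$. If some $\mu_t=0$, then $\Hel(b,A\hat x)\ge1$. Otherwise put $s_t=\langle\nu_t,\hat x_t\rangle/(2\mu_t)$, so that $(A_t\hat x_t)_i=\mu_t(1+a_{t,i}s_t)/m_0$. Expanding the squares and using $a_t\perp\one$, we get
$$\Hel(b,A\hat x)=\sum_{t=1}^T\Big[(\sqrt{\mu_t}-1)^2+\frac{\sqrt{\mu_t}}{m_0}\sum_{i=1}^{m_0}\big(\sqrt{1+a_{t,i}s_t}-1\big)^2\Big].$$
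If $g(\hat x)\ge1$ or some $\mu_t\notin[1/2,2]$, then (\ref{Eq:thm1}) follows at once.

In the remaining case, keep only $T$ indices with $a_{t,i}=\lambda$ in each block. We have $T\sqrt{\mu_t}/m_0\ge1/(4\lambda)$, and (\ref{Eq:nu}) gives $s_t\ge\frac12(\ell_t/\mu_t-1/\lambda)$. By (\ref{Eq:tangent}) and Lemma~\ref{Lem:leak},
$$\Hel(b,A\hat x)\ge\sum_{t=1}^T\frac{\lambda s_t-1}{8\lambda}\ge\frac1{16}\sum_{t=1}^T\frac{\ell_t}{\mu_t}-\frac{3T}{16\lambda}\ge\frac1{128}-\frac1{256}.$$
This proves (\ref{Eq:thm1}). The last assertion follows from (\ref{Eq:hel}) and $\Psi(x^u)=0$.
\end{proof}

\subsection{Lower Bound for Randomized Derivative Methods}
For a fixed matrix of the form (\ref{Eq:block}), one gradient at a random point reveals the path. Randomized methods therefore require a second construction. We charge the leak through
\begin{equation}\label{Eq:phi}
\phi(s):=-\frac12\log\Big(1-\frac s2\Big)-\frac1{4\lambda}\log(1+\lambda s)=\frac12\,\omega\Big(-\frac s2\Big)+\frac{\omega(\lambda s)}{4\lambda},\qquad s\in[0,1].
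\end{equation}
Then $\phi(0)=0$, $\phi\ge0$, and (\ref{Eq:tangent}) gives $\phi(s)\ge s/8-1/(20\lambda)$.

Fix integers $p,Q\ge1$ and set
\begin{gather*}
H=(p+1)QN,\qquad M=20H^2,\qquad\eta=C_0H^{10},\qquad s_0=\frac1{4HM\eta},\\
n=128H^3M\eta,\qquad K=\lceil16\log n\rceil,\qquad\rho=\frac{16\lambda KnM}{\eta^2}.
\end{gather*}
Note that $2\le T\le H$. Substituting the definitions gives $T\rho\le4\cdot10^7K/(C_0H)$, while $K=O(\log(C_0H))$. We fix an absolute integer $C_0\ge48$ so large that $T\rho\le1/4$ for all $H\ge2$. In particular $\eta\ge\lambda$.

The masking functions are
$$\psi_j(s):=-\log(1+j\eta s),\qquad1\le j\le M.$$
The key lemma says that any combination of measurements taken near $s=0$ responds much more strongly to some $\psi_j$ than to $\phi$. The estimate is uniform in the measurement points, even when they nearly coincide.

\begin{lemma}\label{Lem:mask}
Let $s_1,\dots,s_J\in[0,s_0]$ with $J\le QN$, and let $\mathcal LF=\sum_{q=1}^J\sum_{r=0}^p\gamma_{qr}F^{(r)}(s_q)$ with arbitrary real coefficients. Then
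$$|\mathcal L\phi|\le\frac{\lambda}{\eta^2}\max_{1\le j\le M}|\mathcal L\psi_j| .$$
\end{lemma}
\begin{proof}
For $\alpha\in I:=[-1,M\eta]$ put $R(\alpha)=\mathcal L[s\mapsto\log(1+\alpha s)]$. Then $R(0)=0$, $R(j\eta)=-\mathcal L\psi_j$ and $R'(\alpha)=\mathcal L[s\mapsto s/(1+\alpha s)]$. For $r\ge1$, the $r$-th derivative of $s/(1+\alpha s)$ in $s$ is $r!\,(-\alpha)^{r-1}(1+\alpha s)^{-r-1}$. Hence $R'=P/W$, where $P$ is a polynomial of degree at most $H$ and
$$W(\alpha)=\prod_{q=1}^J(1+\alpha s_q)^{p+1}.$$
On $I$ we have $|\alpha s_q|\le1/(4H)$. Therefore $3/4\le W\le3/2$ and $|W'/W|\le1/(M\eta)$.

Let $B=\max_I|R'|$, so that $\max_I|P|\le3B/2$. By Markov's inequality,
\begin{equation}\label{Eq:R2}
|R''|\le\frac{|P'|}{W}+|R'|\frac{|W'|}{W}\le\frac{(4H^2+1)B}{M\eta}\le\frac B{4\eta}\qquad\text{on }I.
\end{equation}
Let $\alpha^*\in I$ satisfy $|R'(\alpha^*)|=B$. Some interval $[j\eta,(j+1)\eta]$ with $0\le j<M$ lies within distance $2\eta$ of $\alpha^*$. By (\ref{Eq:R2}), $|R'-R'(\alpha^*)|\le B/2$ on this interval. Thus $|R((j+1)\eta)-R(j\eta)|\ge B\eta/2$. Since $R(0)=0$, this gives
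\begin{equation}\label{Eq:R0}
\max_{1\le j\le M}|\mathcal L\psi_j|\ge B\eta/4 .
\end{equation}
By the mean value theorem, there are $\alpha_1\in[-1/2,0]$ and $\alpha_2\in[0,\lambda]$ with
$$\mathcal L\phi=-\frac12R\Big(-\frac12\Big)-\frac{R(\lambda)}{4\lambda}=\frac14\big(R'(\alpha_1)-R'(\alpha_2)\big).$$
By (\ref{Eq:R2}), $|\mathcal L\phi|\le(\lambda+\frac12)B/(16\eta)$. Combining this with (\ref{Eq:R0}) proves the lemma.
\end{proof}

We now define the random problem. Label the vertices $w$ of each of $V_2,\dots,V_{T+1}$ by words $\chi(w)\in\{0,1\}^K$, so that any two labels in the same set differ in at least $K/4$ positions. Such labels exist: by Hoeffding's inequality, two random words fail with probability at most $e^{-K/8}\le n^{-2}$.

Let $\mathcal S_t$ be the indexed family of sets
$$S(v,i,\beta)=\{(v,w)\in E_t:\chi(w)_i=\beta\},\qquad v\in V_t,\quad1\le i\le K,\quad\beta\in\{0,1\}.$$
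It has at most $2nK$ members, and each arc of $E_t$ lies in exactly $K$ of them. For $S\in\mathcal S_t$ put $s_S(x)=\langle\one_S,x_t\rangle/\mu_t(x)$.

Given a path $u$, the \emph{active} family $\mathcal S_t^u$ consists of the $K$ sets $S(u_t,i,1-\chi(u_{t+1})_i)$. None of them contains $(u_t,u_{t+1})$, and every other arc out of $u_t$ lies in at least $K/4$ of them. Hence
\begin{equation}\label{Eq:code}
\frac1K\sum_{S\in\mathcal S_t^u}s_S\ge\frac{\ell_t}{4\mu_t},\qquad\text{and}\qquad0\le s_S\le\frac{o_t}{\mu_t}\quad\text{for }S\in\mathcal S^u_t .
\end{equation}
Draw $u$ uniformly among all paths. Independently, draw independent standard Gaussians $Z_{S,j}$ and put
$$\zeta_{S,j}=\frac{1+Z_{S,j}/\sqrt K}{16nM}.$$
For $0\le\tau\le T$ define
\begin{equation}\label{Eq:ftau}
f^\tau=T\log2+\sum_{t=1}^T\omega(\mu_t-1)+\frac1K\sum_{t=1}^T\sum_{S\in\mathcal S_t}\sum_{j=1}^M\zeta_{S,j}\psi_j(s_S)+\frac1K\sum_{t=1}^{\tau}\sum_{S\in\mathcal S^u_t}\phi(s_S),
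\end{equation}
with $f^\tau(x)=+\infty$ if some $\mu_t(x)=0$. The function $f^\tau$ depends on the path only through $u_1,\dots,u_{\tau+1}$. The hard objective is $f^T$.

Let $\Omega$ be the event that all $|Z_{S,j}|<\sqrt K$. Since $T,K,M\le n$,
\begin{equation}\label{Eq:Omega}
\PP(\Omega^c)\le2TnKM\cdot2e^{-K/2}\le4n^{-4}.
\end{equation}

\begin{lemma}\label{Lem:valid}
On $\Omega$ the following statements hold.
\begin{enumerate}[(i)]
\item $f^T(x)=\KL(b,Ax)$ for some $A\ge0$ and $b\ge0$ with $A^T\one=\one$ and $\|b\|_1=T$. The number of rows is nonrandom and at most $T(2nKM+2K+2)$.
\item Let $g$ be a flow regularizer and $\Psi=f^T+g$. If $x\ge0$ and $e_T(x)\le\mu_T(x)/16$, then $\Psi(x)-\Psi^*\ge1/400$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On $\Omega$ we have $0<\zeta_{S,j}<1/(8nM)$. The contribution of layer $t$ to the last two sums in (\ref{Eq:ftau}) has the form $-\sum_ib_i\log(1+\alpha_is_{S_i})$, where
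$$b_i>0,\qquad\alpha_i\ge-\frac12,\qquad\sum_ib_i\le\frac14+\frac12+\frac1{4\lambda}<1 .$$
Add one term with $\alpha_i=0$ so that $\sum_ib_i=1$. Put $\kappa=\sum_ib_i\alpha_i\one_{S_i}\in\R^{E_t}$. The two terms of each copy of $\phi$ cancel in $\kappa$. Hence every entry of $\kappa$ lies in $[0,M\eta/(8n)]\subset[0,1)$.

For each $i$, take the row $\frac12b_i(\one+\alpha_i\one_{S_i})$, supported on $E_t$, with count $b_i$. Add the row $\frac12(\one-\kappa)$ with count $0$. These rows are nonnegative and sum to $\one$ on $E_t$. Their contribution to $\KL(b,Ax)$ is
$$\log2+\omega(\mu_t-1)-\sum_ib_i\log(1+\alpha_is_{S_i}).$$
Summing over $t$ gives $f^T$.

\smallskip\noindent(ii) We have $-M\eta s\le\psi_j(s)\le0$ and $\sum_{S\in\mathcal S_t}s_S=K$. So the sum in (\ref{Eq:ftau}) containing the $\psi_j$ is nonpositive and at least $-TM\eta/(8n)\ge-1/4096$. In particular, $\Psi^*\le\Psi(x^u)\le T\log2$.

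We may assume that $\Psi(x)<\infty$. The terms containing $g$, $\omega$ and $\phi$ are nonnegative. If $g(x)\ge1$ or some $\mu_t\notin[1/2,2]$, their sum is at least $\omega(-1/2)>0.19$. Otherwise (\ref{Eq:code}) and Lemma~\ref{Lem:leak} give
$$\frac1K\sum_{t=1}^T\sum_{S\in\mathcal S_t^u}\phi(s_S)\ge\frac1{32}\sum_{t=1}^T\frac{\ell_t}{\mu_t}-\frac T{20\lambda}\ge\frac1{256}-\frac1{960}.$$
In both cases $\Psi(x)-\Psi^*\ge\frac1{256}-\frac1{960}-\frac1{4096}>\frac1{400}$.
\end{proof}

It remains to show that a method cannot find the last arc. Fix a deterministic derivative method, extended arbitrarily to answers that come from no Poisson problem. Let $\PP_\tau$ be the law of the experiment in which it is run on $f^\tau$, without conditioning on $\Omega$. Let $\mathcal T_r$ denote the answers of its first $r$ rounds.

\begin{lemma}\label{Lem:hybrid}
For $1\le\tau\le T$, let $\delta_\tau$ be the total variation distance between the laws of $(u,\mathcal T_{\tau-1})$ under $\PP_{\tau-1}$ and under $\PP_\tau$. Then $\delta_1=0$, and
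$$\delta_\tau\le\delta_{\tau-1}+\frac1{32H}+\frac\rho2\qquad(2\le\tau\le T).$$
\end{lemma}
\begin{proof}
The list $\mathcal T_0$ is empty, so $\delta_1=0$. Let $\tau\ge2$. Call a query $x$ \emph{heavy} if $o_\tau(x)>s_0\mu_\tau(x)$. Let $\mathcal H$ be the event that a heavy query occurs in the first $\tau-1$ rounds.

\smallskip\noindent\emph{Heavy queries are unlikely.} Under $\PP_{\tau-2}$ the vertex $u_\tau$ is uniform and independent of the queries. A given query is heavy for at most $1/s_0$ values of $u_\tau$. Hence $\PP_{\tau-2}(\mathcal H)\le QN/(ns_0)\le1/(32H)$. The event $\mathcal H$ is determined by $(u,\mathcal T_{\tau-2})$, so
\begin{equation}\label{Eq:heavy}
\PP_{\tau-1}(\mathcal H)\le\delta_{\tau-1}+\frac1{32H}.
\end{equation}

\smallskip\noindent\emph{Other queries reveal little.} Condition on $u$ and on all $Z_{S,j}$ with $S\notin\mathcal S_\tau^u$. Run the method for $\tau-1$ rounds, but stop before answering a round that contains a heavy query. For $S\in\mathcal S^u_\tau$ put
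$$F_S=\sigma\sum_{j=1}^MZ_{S,j}\psi_j+\epsilon\phi,\qquad\sigma=\frac1{16nM\sqrt K},$$
where $\epsilon=0$ under $\PP_{\tau-1}$ and $\epsilon=1$ under $\PP_\tau$. In both experiments, the objective is the same fixed function plus $K^{-1}\sum_{S\in\mathcal S^u_\tau}F_S(s_S(x))$.

By the chain rule, each finite answer is a function, not depending on $\epsilon$, of the query $x$ and the numbers $F_S^{(r)}(s_S(x))$ with $S\in\mathcal S_\tau^u$ and $r\le p$. These numbers are observations of the form used in Lemma~\ref{Lem:gauss}. We pad the list with zero observations when a query has infinite value and after stopping. By (\ref{Eq:code}), every evaluation point $s_S(x)$ lies in $[0,s_0]$.

A linear combination of the observations equals $\sum_S\mathcal L_SF_S$, where each $\mathcal L_S$ is as in Lemma~\ref{Lem:mask}. That lemma and the Cauchy--Schwarz inequality give
$$\Big|\sum_S\mathcal L_S\phi\Big|\le\frac{\lambda\sqrt K}{\sigma\eta^2}\Big(\sum_S\sum_j(\sigma\mathcal L_S\psi_j)^2\Big)^{1/2}.$$
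This is (\ref{Eq:rho}), because $\lambda\sqrt K/(\sigma\eta^2)=\rho$. So the two conditional laws of the stopped run are within $\rho/2$ in total variation. After averaging, the same holds for the joint laws of $u$ and the stopped run.

\smallskip\noindent\emph{Conclusion.} Let $\mathcal E$ be an event determined by $(u,\mathcal T_{\tau-1})$. Then $\mathcal E\setminus\mathcal H$ is determined by $u$ and the stopped run. Therefore
$$\PP_{\tau-1}(\mathcal E)\le\PP_{\tau-1}(\mathcal H)+\PP_\tau(\mathcal E\setminus\mathcal H)+\frac\rho2\le\PP_\tau(\mathcal E)+\PP_{\tau-1}(\mathcal H)+\frac\rho2 .$$
Take the supremum over $\mathcal E$ and use (\ref{Eq:heavy}).
\end{proof}

\begin{theorem}\label{Thm:2}
Let $N,p,Q\ge1$, let $n$ be as in this subsection, and let $g$ be any flow regularizer. For every randomized derivative method of order $p$ and width $Q$ with $N$ rounds, there are $A\ge0$ and $b\ge0$, with $A^T\one=\one$, $\|b\|_1=N+1$ and $m,d=O((pQN)^{31})$, such that
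$$\Psi(\hat x)-\Psi^*\ge\frac{\|b\|_1}{400\,(N+1)}$$
with probability at least $3/4$.
\end{theorem}
\begin{proof}
Fix the random seed of the method. Lemma~\ref{Lem:hybrid}, together with $T\le H$ and $T\rho\le1/4$, gives $\delta_T\le1/32+1/8$.

The event $\mathcal G=\{e_T(\hat x)>\mu_T(\hat x)/16\}$ is determined by $(u,\mathcal T_N)$, and $N=T-1$. Under $\PP_{T-1}$ the vertex $u_{T+1}$ is uniform and independent of $(\hat x,u_T)$, so $\PP_{T-1}(\mathcal G)\le16/n$. With (\ref{Eq:Omega}) we obtain
$$\PP_T(\mathcal G\cup\Omega^c)\le\frac{16}n+\frac1{32}+\frac18+\frac4{n^4}\le\frac14 .$$
This holds for every seed. By Fubini's theorem, there is a realization of $(u,Z)$ in $\Omega$ for which $\mathcal G$ has probability at most $1/4$ over the seed. Lemma~\ref{Lem:valid} turns this realization into the required problem. The size bound follows from $n=O(H^{15})$, $d\le Tn^2$ and Lemma~\ref{Lem:valid}(i).
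\end{proof}

\section{Applications}\label{Sec:5}
\subsection{Application to Poisson Linear Inverse Problems}
The upper and lower bounds together determine the worst-case complexity of (\ref{P}) up to a logarithm.

\begin{corollary}\label{Cor:1}
Consider problems (\ref{P}) satisfying Assumption~\ref{Ass}. Consider either product methods, or derivative methods of fixed order and width with the error measured in expectation.
\begin{enumerate}[(i)]
\item For $0<\varepsilon<1$ and $d\ge2$, error $\varepsilon\|b\|_1$ can be reached in $O(\varepsilon^{-1}\log d)$ rounds. As $\varepsilon\to0$, it requires $\Omega(\varepsilon^{-1})$ rounds on problems of size polynomial in $1/\varepsilon$.
\item No method has error $O\big(\|b\|_1\log^\gamma(md)/N^{1+\delta}\big)$ uniformly over all problems, for any fixed $\gamma,\delta>0$.
\item If a product method has error $O(\|b\|_1d^{\gamma}/N^2)$ uniformly over all problems, then $\gamma\ge1/5$.
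\end{enumerate}
The lower bounds persist if $g$ is restricted to any one of the three types in (\ref{Eq:examples}).
\end{corollary}
\begin{proof}
An iteration of Algorithm~1 costs one gradient, or two rounds of products, so Proposition~\ref{Prop:EM} gives the upper bound. The remaining claims follow by letting $N\to\infty$ in Theorems~\ref{Thm:1} and~\ref{Thm:2}. There $\log(md)=O(\log N)$, and $d=O(N^5)$ in Theorem~\ref{Thm:1}.
\end{proof}

The line search of BPGe evaluates only the kernel, so each iteration uses one gradient of $f$. Corollary~\ref{Cor:1} therefore applies to it for every choice of step sizes and extrapolation parameters.

The obstruction is not caused by fractional counts. Replacing $(b,g)$ by $(cb,\,c\,g(\cdot/c))$ multiplies both the error and $\|b\|_1$ by $c$. With $c=m_0$, Theorem~\ref{Thm:1} holds for $b=\one$.

\subsection{Application to Relative Entropy Regression}
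A companion problem, studied in \cite{BBT,HRX}, reverses the two arguments of the divergence:
$$\min_{x\ge0}\ \widetilde\Psi(x):=\KL(Ax,b)+g(x).$$
When $A^T\one=\one$, its first term is smooth relative to $h(x)=\sum_jx_j\log x_j$ with constant $L=1$. BPG then satisfies $\widetilde\Psi(x^N)-\widetilde\Psi(x^*)\le L\,D_h(x^*,x^0)/N$ for every minimizer $x^*$ \cite{BBT}. This bound is optimal up to a logarithm, for this objective and this kernel.

\begin{corollary}
Let $n$, $b$ and $g$ be as in Theorem~\ref{Thm:1}, and let $x^0$ be the uniform flow. For every product method with $N$ rounds there are $A\ge0$ with $A^T\one=\one$ and a minimizer $x^*$ of $\widetilde\Psi$ such that
$$\widetilde\Psi(\hat x)-\widetilde\Psi(x^*)\ge\frac{L\,D_h(x^*,x^0)}{512\,(N+1)\log\big(48(N+1)^2\big)} .$$
\end{corollary}
\begin{proof}
Take $A$ and $x^*=x^u$ from Theorem~\ref{Thm:1}. Then $\widetilde\Psi(x^*)=0$, while (\ref{Eq:hel}) and (\ref{Eq:thm1}) give $\widetilde\Psi(\hat x)\ge1/256$. Finally, $D_h(x^*,x^0)=\sum_t\log|E_t|\le2T\log n$ and $n=48T^2$.
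\end{proof}

\section{Conclusions}
For Poisson linear inverse problems with general convex regularizers, in dimension polynomial in $N$, the optimal worst-case error is $\|b\|_1/N$ up to a factor $O(\log N)$. This holds for deterministic methods based on matrix--vector products and for randomized methods based on derivatives of fixed order. The rate is attained without extrapolation. A faster guarantee for such methods must therefore restrict the regularizer or the operator, or involve further quantities such as a power of the dimension.

Three questions remain open here. The first is the logarithmic gap. The second concerns randomized methods with direct access to products or rows of $A$, such as stochastic ordered subsets, which neither theorem covers. The third is the smallest dimension in which the obstruction appears; we have not optimized the exponents $5$ and $31$.

\end{document}
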